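\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof: }}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rfix}{\rho_{\mathrm{fix}}}
\newcommand{\rad}{\rho_{\mathrm{ad}}}

\begin{document}
\title{Worst-Case Limits on the Adversarial Robustness of Classifiers with Adaptive Linear Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
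Xie, Yi, Xu and Mudumbai explain adversarial fragility by compression: a random linear map from $N$ to $M$ dimensions shrinks the required attack by about $\sqrt{M/N}$. Their defense correlates the input with a reconstructed codeword. Such a correlation is one more linear measurement, chosen adaptively. We determine how much robustness $M$ adaptive linear measurements can retain, in the worst case over labelled sets of $K$ codewords, against an $\ell_2$ attacker who knows the classifier. Let $N\to\infty$ with $K\ge N^{20}$ and $\ln K=o(N)$. Retaining the entire robustness radius of the uncompressed classifier then takes $N/2+\Theta(\sqrt{N\ln K})$ measurements, whereas a fixed matrix needs all $N$. With two labels, only one measurement has to be adaptive. If also $\ln N=o(M)$ and $(\ln K)/M\to R<\infty$, the square of the best retained fraction of the radius is asymptotically $\min\{1,2b(R)M/N\}$, compared with $b(2R)M/N$ for the best fixed matrix. Here $b=b(R)\in(0,1]$ solves $b-1-\ln b=2R$.
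\end{abstract}

\section{Introduction}
Classifiers that are accurate on noisy data can often be fooled by very small, deliberately chosen perturbations \cite{szegedy}. Xie, Yi, Xu and Mudumbai \cite{xie} compare a classifier to a communication decoder and attribute this fragility to compression. For a Gaussian matrix from $\R^N$ to $\R^M$, they show that an attacker needs only about $\sqrt{M/N}$ times the distance to a codeword of the target label. For nonlinear compression they give an infinitesimal analogue. They also propose to check the decoded label against the input. Their guarantee for this check uses the whole input, while their experiment uses correlations with a reconstructed codeword.

A correlation with a reconstructed codeword is a linear measurement whose direction depends on earlier measurements. Linear compression followed by such checks is therefore itself a compression function, and a nonlinear one. This raises two questions: (a) how far can the $\sqrt{M/N}$ law be improved when the checks are counted among the $M$ measurements, and (b) can fragility be removed altogether with fewer than $N$ measurements?

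Later work has mostly treated a fixed matrix. Gao et al.\ \cite{gao} establish compression effects in specific networks. For $K$ codewords, Egosi, Yehudai and Shamir \cite{egosi} show that some matrix retains a fraction $\Omega(\sqrt{M/N}K^{-2/M})$ of the uncompressed robustness radius. They also show that for $M<N$ no matrix retains more than $O(K^{-2/M})$ in the worst case. Kim, Moon and Yun \cite{kim} prove the worst-case upper bound $\sqrt{M/N}$ when $K>N$. These are the closest results to ours. The sharp Johnson--Lindenstrauss bound of Jain \cite{jain} allows distances to be rescaled, so it does not control the radius. Adaptive linear measurements have been studied for sparse recovery with private randomness \cite{ipw}, under random noise \cite{acd}, and with a bounded adversarial error in each answer \cite{filmus}. In our problem a single adversarial perturbation of the input affects all the answers.

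In this paper we answer both questions for worst-case codebooks with $K\ge N^{20}$ and $\ln K=o(N)$, as $N\to\infty$ (Theorem~\ref{thm:main}). Fragility can be removed completely, and the number of measurements needed is $N/2+\Theta(\sqrt{N\ln K})$. For $\ln N\ll M\ll N$ and a bounded rate $(\ln K)/M$, the $\sqrt{M/N}$ law survives adaptivity, and we find its exact constant. Compared with the best fixed matrix, the best adaptive classifier tolerates twice the attack energy at twice the rate, and no more. The Gaussian matrix of \cite{xie}, followed by a bounded number of correlations, comes arbitrarily close to this limit.

Several ingredients are classical. Producing a short list and then resolving it is the idea behind two-level hashing \cite{fks} and list decoding with side information \cite{guruswami}. Our bound on the number of candidate labels is the variance argument of Rankin \cite{rankin} and Blachman and Few \cite{blachman}. Answering every adaptive query with zero is a standard argument in information-based complexity \cite{novak}. The second moment calculation in Theorem~\ref{thm:fix} follows the mutual covering lemma \cite{elgamal}. We add three things: a criterion under which the labels are linearly separable among inputs with the same compressed value, a bound that confines all candidate codewords near a low-dimensional affine subspace, and a codebook that gives the matching converse. None of our classifiers needs separation between codewords of the same label.

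\section{Problem Statement}
We use the model of \cite{xie}. Each of $N_u\ge2$ labels has a nonempty codeword set $\mathcal X_i\subset\R^N$, whose elements correspond to different values of the nuisance parameters. The \emph{codebook} $\mathcal C=\bigcup_i\mathcal X_i$ has at most $K$ elements. Let $2r_0>0$ be the smallest $\ell_2$ distance between codewords with different labels.

A classifier \emph{has radius} $r$ if it outputs $i$ on every input $\by=\bc+\bw$ with $\bc\in\mathcal X_i$ and $\|\bw\|<r$. The nearest-codeword rule has radius $r_0$, and no classifier has a larger radius.

A compressed classifier has the form $g(\bh(\by))$, where the decision function $g$ is arbitrary. Some restriction on $\bh$ is needed, since otherwise $\bh$ could be the label of the nearest codeword. We take $\bh(\by)=(z_1,\dots,z_M)$ with $M\le N$ and
\begin{equation}
z_j=\langle \ba_j,\by\rangle,\qquad \ba_j=\ba_j(z_1,\dots,z_{j-1})\in\R^N .
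\end{equation}
We call such a classifier \emph{adaptive}, and we call it \emph{fixed} if all the $\ba_j$ are constant. The classifier may depend on the codebook, and its computational cost is not counted. Any randomness used in its design is known to the attacker.

Define
\begin{equation}
\rad(K,N,M)=\inf_{\mathcal C}\ \sup\ r/r_0 ,
\end{equation}
where the supremum is over the radii of adaptive classifiers for $\mathcal C$ with $M$ measurements. Define $\rfix$ in the same way for fixed classifiers. Let $M^*(K,N)$ be the least $M$ for which every codebook has an adaptive classifier of radius exactly $r_0$.

Our asymptotic statements concern sequences of parameters satisfying
\begin{equation}\label{eq:A}
N\to\infty,\qquad K\ge N^{20},\qquad \ln K=o(N),
\end{equation}
and, where stated, also
\begin{equation}\label{eq:B}
\ln N=o(M),\qquad (\ln K)/M\to R\in[0,\infty).
\end{equation}
The function $J(\beta)=\frac12(\beta-1-\ln\beta)$ is convex and decreases from $\infty$ to $0$ on $(0,1]$. Its inverse is denoted by $b$. Thus $b$ is continuous, $b(0)=1$ and $b(R)\ge e^{-2R-1}$.

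\section{Theoretical Analysis}
Write $D(\mu\|\tau)=\mu\ln\frac\mu\tau+(1-\mu)\ln\frac{1-\mu}{1-\tau}$. For a random vector $\bx$ with an independent copy $\bx'$, write
\[
\Var(\bx)=\E\|\bx-\E\bx\|^2=\tfrac12\E\|\bx-\bx'\|^2 .
\]
Projections are orthogonal, and matrix norms are operator norms. We use two standard facts repeatedly.

First, let $P$ be a uniformly random projection of rank $m<N$, let $\bx$ be a unit vector, and put $\mu=m/N$. By \cite[Lemma 2.2]{dg} and Pinsker's inequality, for $0<\tau<\mu$,
\begin{align*}
\PP(\|P\bx\|^2\le\tau)&\le e^{-ND(\mu\|\tau)/2}\\
&\le\min\{e^{-mJ(\tau/\mu)},\,e^{-N(\mu-\tau)^2}\}.
\end{align*}
A codebook has fewer than $K^2$ pairs. By the union bound, there is a projection $P$ of rank $m$ with
\begin{equation}\label{eq:jl}
\|P(\bc-\bc')\|^2\ge\tau\|\bc-\bc'\|^2\quad\text{for all }\bc,\bc'\in\mathcal C,
\end{equation}
where
\begin{equation}\label{eq:tau}
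\tau=\max\Big\{\frac mN\,b\Big(\frac{2\ln K}{m}\Big),\ \frac mN-\sqrt{\frac{2\ln K}{N}}\Big\}.
\end{equation}
This also holds trivially for $m=N$.

Second, let $\mathcal A$ be the set of $M\times N$ matrices with orthonormal rows. By the usual volume argument, it has a $(1/N)$-net $\mathcal A_0\subset\mathcal A$ with $|\mathcal A_0|\le(3N)^{MN}$.

\subsection{Classifiers with Fixed Linear Compression}
We begin with the benchmark against which adaptivity will be measured. Part 1) below is due to \cite{kim}, and we include its short proof.

\begin{theorem}\label{thm:fix}
1) If $K>N$, then $\rfix^2\le M/N$.\\
2) Under (\ref{eq:A}) and (\ref{eq:B}), $\rfix^2=(1+o(1))\,b(2R)M/N$.
\end{theorem}

\begin{pf}
Given a fixed classifier, choose $A\in\mathcal A$ whose row space contains its measurement vectors. Let $\bc,\bc'$ have different labels, and put $\bw=\frac12A^TA(\bc'-\bc)$. The inputs $\bc+\bw$ and $\bc'-\bw$ give the same measurements. Hence
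\begin{equation}\label{eq:pair}
r\le\tfrac12\|A(\bc-\bc')\|.
\end{equation}

1) Give one label to $\mathbf 0$ and another to the standard basis vectors $\mathbf e_1,\dots,\mathbf e_N$. Then $r_0=1/2$. Since $\sum_i\|A\mathbf e_i\|^2=M$, the claim follows from (\ref{eq:pair}).

2) Under (\ref{eq:jl}), choosing the nearest projected codeword gives radius $\sqrt\tau\,r_0$. So the lower bound follows from (\ref{eq:tau}) with $m=M$. For $R=0$ the upper bound is part 1).

Let $R>0$. Fix $b(2R)<\beta'<\beta<1$, and then fix $R'$ with $J(\beta')/2<R'<R$. Put $n=\lceil e^{R'M}\rceil$. Draw $\lfloor K/2\rfloor$ independent $\mathcal N(0,I_N)$ codewords for each of two labels. For a given $A\in\mathcal A$, their images are independent $\mathcal N(0,I_M)$ vectors.

Let $\nu$ be the law of two independent images $(X,Y)$. Let $\nu'$ be the law under which $(X+Y)/\sqrt2$ and $(X-Y)/\sqrt2$ are independent with laws $\mathcal N(0,I_M)$ and $\mathcal N(0,\beta'I_M)$. Put $\Lambda=d\nu'/d\nu$, and let $\Lambda_1$ be the likelihood ratio of the marginals. Under $\nu'$, the law of large numbers gives, in probability,
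\begin{gather*}
\tfrac1M\ln\Lambda\to J(\beta')<2R',\qquad \tfrac1{2M}\|X-Y\|^2\to\beta',\\
\tfrac1M\ln\Lambda_1(X)\to J\big(\tfrac{1+\beta'}2\big)\le\tfrac12J(\beta')<R'.
\end{gather*}
Let $T$ be the set on which $\Lambda\le n^2$, $\Lambda_1(X)\le n$, $\Lambda_1(Y)\le n$ and $\|X-Y\|^2\le2\beta M$. Then $\nu'(T)\to1$.

Take $n$ images $X_i$ of the first label and $n$ images $Y_j$ of the second, and put $Z=\sum_{i,j}(\Lambda 1_T)(X_i,Y_j)$. Then $\E Z=n^2\nu'(T)$. In the expansion of $\E Z^2$, at most $n^4$ terms share no index, and each is at most $1$. At most $2n^3$ terms share exactly one index, and each is at most $\E[\Lambda_1^21_{\{\Lambda_1\le n\}}]\le n$. The remaining $n^2$ terms are each at most $n^2$. Therefore, for large $M$,
\[
\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge\nu'(T)^2/4\ge1/5 .
\]

The codebook contains $G=e^{(R-R'+o(1))M}$ disjoint groups of this kind. So, except with probability $(4/5)^G$, some pair with different labels has $\|A(\bc-\bc')\|^2\le2\beta M$. By (\ref{eq:B}), $\ln|\mathcal A_0|\le e^{o(M)}$. Hence, with probability tending to one, every $A\in\mathcal A_0$ has such a pair.

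Since $\ln K=o(N)$, chi-square concentration shows that all distances between codewords are $(1+o(1))\sqrt{2N}$, again with probability tending to one. Passing from $\mathcal A_0$ to $\mathcal A$ then changes $\|A(\bc-\bc')\|$ by $o(1)$. Now (\ref{eq:pair}) gives $\rfix^2\le(\beta+o(1))M/N$. Let $\beta$ decrease to $b(2R)$.
\end{pf}

\subsection{Classifiers with a Few Adaptive Measurements}
After some measurements, the input is known to lie in an affine subspace $\mathcal F$. Fix $r>0$ and put
\[
\mathcal Y_i=\{\by\in\mathcal F:\operatorname{dist}(\by,\mathcal X_i)<r\}.
\]
Label $i$ is a \emph{candidate} if $\mathcal Y_i\ne\emptyset$. A random pair $(\bc,\bw)$ taking finitely many values is \emph{admissible} if it always satisfies $\bc\in\mathcal C$, $\|\bw\|<r$ and $\bc+\bw\in\mathcal F$.

\begin{lemma}\label{lem:sep}
1) Suppose that every admissible pair satisfies
\begin{equation}\label{eq:crit}
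\Var(\bc)+2\|\E\bw\|^2<2r_0^2 .
\end{equation}
If there are $L\ge1$ candidates, then $L-1$ adaptive measurements identify the label of every $\by\in\bigcup_i\mathcal Y_i$.\\
2) Let $k\ge1$ be an integer. If every admissible pair satisfies $\Var(\bc)<2r_0^2k/(k+1)$, there are at most $k$ candidates.
\end{lemma}

\begin{pf}
1) Let $i\ne j$ be candidates, and suppose that the convex hulls of $\mathcal Y_i$ and $\mathcal Y_j$ meet. Then there are independent admissible pairs $(\bc,\bw)$ and $(\bc',\bw')$ with $\bc\in\mathcal X_i$, $\bc'\in\mathcal X_j$ and $\E(\bc+\bw)=\E(\bc'+\bw')$. It follows that
\begin{align*}
4r_0^2&\le\E\|\bc-\bc'\|^2\\
&=\Var(\bc)+\Var(\bc')+\|\E\bw-\E\bw'\|^2\\
&\le\Var(\bc)+2\|\E\bw\|^2+\Var(\bc')+2\|\E\bw'\|^2,
\end{align*}
which contradicts (\ref{eq:crit}).

The two hulls are therefore disjoint. They are also open in $\mathcal F$. So some function $\langle\ba,\by\rangle-\theta$ is positive on $\mathcal Y_i$ and negative on $\mathcal Y_j$. Measure $\langle\ba,\by\rangle$, and discard $j$ if the result exceeds $\theta$ and $i$ otherwise. The true label is never discarded. After $L-1$ such comparisons, one label remains.

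2) Given $k+1$ candidates, choose one pair $(\bc,\bw)$ for each, and select among these pairs uniformly. Two independent selections have different labels with probability $k/(k+1)$. Hence $\Var(\bc)\ge\frac12\cdot4r_0^2\cdot k/(k+1)$, a contradiction.
\end{pf}

The lemma upgrades any projection that satisfies (\ref{eq:jl}).

\begin{theorem}\label{thm:up}
Let a projection $P$ of rank $m$ satisfy (\ref{eq:jl}) for some $\tau>0$. Then $m$ fixed measurements can be completed as follows.\\
1) With $N_u-1$ adaptive measurements, there is a classifier with $r^2=\min\{1,2\tau\}\,r_0^2$.\\
2) For any number of labels and any integer $k\ge1$, with $k-1$ adaptive measurements there is a classifier with $r^2=\min\{1,2\tau k/(k+1)\}\,r_0^2$.
\end{theorem}

\begin{pf}
Measure $P\by$, and let $\mathcal F$ be the set of inputs with the observed value. For an admissible pair, $P\bc+P\bw$ is constant. By (\ref{eq:jl}),
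\[
\tau\Var(\bc)\le\Var(P\bc)=\Var(P\bw)\le\Var(\bw).
\]
Also $\Var(\bw)+\|\E\bw\|^2=\E\|\bw\|^2<r^2$. In both parts, therefore,
\[
\Var(\bc)+2\|\E\bw\|^2<\max\{1/\tau,2\}\,r^2\le2r_0^2 .
\]
Part 1) now follows from Lemma~\ref{lem:sep}. In part 2) we also have $\Var(\bc)<r^2/\tau\le2r_0^2k/(k+1)$, so there are at most $k$ candidates.
\end{pf}

In particular, with two labels and $\tau\ge1/2$, one adaptive measurement restores the whole radius $r_0$.

Condition (\ref{eq:jl}) still requires a union bound over pairs, which is the source of the factor $2$ in $b(2R)$. To remove it, we allow some pairs to collide and resolve the collisions afterwards.

\begin{theorem}\label{thm:list}
Let $2\le m\le N$ and $k\ge1$ be integers, and put
\[
\beta=b\Big(\frac{(k+1)\ln K}{km}\Big),\qquad \sigma=\sqrt N+2\sqrt m,
\]
\[
\kappa=\frac{(k+1)^{1+1/k}}{k}\cdot\frac{\sigma^2}{\beta m}.
\]
Fix a codebook, and let $A\in\R^{m\times N}$ have i.i.d.\ $\mathcal N(0,1)$ entries. With probability at least $1-1/(k+1)!-e^{-m/2}>0$, the measurements $A\by$ and at most $2k-2$ adaptive measurements give a classifier with
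\begin{equation}\label{eq:listr}
r^2=\frac{k}{k+1}\cdot\frac{2r_0^2}{\kappa+2}.
\end{equation}
\end{theorem}

\begin{pf}
\emph{Step 1: no simplex is compressed too much.} Let $\bc_0,\dots,\bc_k$ be affinely independent codewords with mean $\bar\bc$. Let $B$ have columns $\bc_i-\bc_0$, $1\le i\le k$. Then
\[
\sum_{i=0}^k(\bc_i-\bar\bc)(\bc_i-\bar\bc)^T=B\Big(I_k-\frac{\mathbf 1\mathbf 1^T}{k+1}\Big)B^T .
\]
The nonzero eigenvalues $\lambda_1,\dots,\lambda_k$ of this matrix have geometric mean $\gamma=(\det(B^TB)/(k+1))^{1/k}$.

The variable $Q=\sum_i\|A(\bc_i-\bar\bc)\|^2$ has the law of $\sum_j\lambda_j\xi_j$, where the $\xi_j$ are independent chi-square variables with $m$ degrees of freedom. For $s>0$, convexity of $x\mapsto\ln(1+se^x)$ gives
\[
\E e^{-sQ/(2\gamma)}=\prod_j(1+s\lambda_j/\gamma)^{-m/2}\le(1+s)^{-km/2}.
\]
Markov's inequality with $s=1/\beta-1$ yields
\[
\PP(Q\le\beta km\gamma)\le e^{-kmJ(\beta)}=K^{-(k+1)} .
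\]
Neither $Q$ nor $\gamma$ depends on the order of the codewords, so there are at most $K^{k+1}/(k+1)!$ such events. Moreover, $\PP(\|A\|>\sqrt N+\sqrt m+x)\le e^{-x^2/2}$ for $x>0$ \cite{ds}. With the stated probability, then, $\|A\|\le\sigma$ and $Q>\beta km\gamma$ for every affinely independent set of $k+1$ codewords. Fix such an $A$.

\emph{Step 2: the list lies near a small affine subspace.} Take $r$ from (\ref{eq:listr}) and put $\eta^2=\kappa r^2$. On observing $\bz=A\by$, list all codewords $\bc$ such that $A(\bc+\bw)=\bz$ for some $\|\bw\|<r$. If the list is empty, any output is allowed. Otherwise pick a listed codeword $\bc_0$. As long as some listed codeword is at distance at least $\eta$ from the affine hull of those already picked, pick one. All choices follow a fixed ordering of $\mathcal C$.

Suppose that $k+1$ codewords are picked. The Gram determinant is the product of the squared successive distances, so $\det(B^TB)\ge\eta^{2k}$. Step 1 gives
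\[
Q>\beta km(k+1)^{-1/k}\eta^2=(k+1)\sigma^2r^2 .
\]
But the mean minimizes the sum of squared distances, so
\[
Q\le\textstyle\sum_i\|A\bc_i-\bz\|^2<(k+1)\sigma^2r^2 .
\]
This is a contradiction, and at most $k$ codewords are picked. Their differences span a subspace $V$ of dimension at most $k-1$. Every listed codeword is within $\eta$ of $\bc_0+V$.

\emph{Step 3: correlations.} Measure $\langle\bc_i-\bc_0,\by\rangle$ for each picked $\bc_i\ne\bc_0$. These measurements determine the projection $P_V\by$ onto $V$. Let $\mathcal F$ be the set of inputs with the observed values of $A\by$ and $P_V\by$.

For an admissible pair, $\bc$ is listed and $P_V(\bc+\bw)$ is constant. Hence
\[
\Var(\bc)=\Var(P_V\bc)+\Var(P_{V^\perp}\bc)\le\Var(\bw)+\eta^2,
\]
and so
\[
\Var(\bc)+2\|\E\bw\|^2<(\kappa+2)r^2=2r_0^2k/(k+1).
\]
Both parts of Lemma~\ref{lem:sep} apply, and at most $k-1$ further measurements identify the label.
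\end{pf}

Theorem~\ref{thm:list} needs no asymptotic assumption. Since $\kappa+2\le38N/(\beta m)$, it gives, for $M=m+2k-2\le N$,
\[
\rad^2\ge\frac{m}{38eN}\,K^{-2(k+1)/(km)} .
\]
Fix $N>M\ge9$ and take $k=2$. As $K\to\infty$, we get $\rad=\Omega(K^{-3/(2M-4)})$, whereas $\rfix=O(K^{-2/M})$ by \cite{egosi}. In this regime adaptivity gains a positive power of $K$.

\subsection{A Codebook on Which Every Adaptive Classifier Is Fragile}
We now bound the radius of all adaptive classifiers, including those that choose every measurement adaptively. We use a random spherical code from which strongly correlated codewords are removed. The removal is what allows the bound to detect the term $\sqrt{N\ln K}$ in $M^*$.

\begin{theorem}\label{thm:conv}
Let $N\ge100$, $M<N$, $\mu=M/N$ and $0<\tau\le\mu-1/N$. Suppose that $K\ge N^4e^{ND(\mu\|\tau)/2}$ and
\[
t:=\sqrt{\frac{2(1-\tau)\ln(2K)}{N-M}}<1 .
\]
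Then there is a codebook with two labels and at most $K$ codewords on which every adaptive classifier with $M$ measurements has
\begin{equation}\label{eq:conv}
\frac{r^2}{r_0^2}\le\frac{2\tau+8/N}{1-t}.
\end{equation}
\end{theorem}

\begin{pf}
\emph{Step 1: the codebook.} Draw $\bx_1,\dots,\bx_K$ independently and uniformly from the unit sphere, and label each by the parity of its index. Keep $\bx_j$ if $\langle\bx_j,\bx_i\rangle\le t$ for all $i<j$. The kept points form the codebook, so $r_0^2\ge(1-t)/2$.

Fix $A\in\mathcal A$. The variable $S=\|A\bx_j\|^2$ has the beta distribution with parameters $\alpha_1=M/2$ and $\alpha_2=(N-M)/2$, both at least $1/2$. Stirling's bounds
\[
1\le\frac{\Gamma(x)}{\sqrt{2\pi}\,x^{x-1/2}e^{-x}}\le e^{1/(12x)}
\]
show that its normalizing constant satisfies
\[
\frac{\Gamma(\alpha_1)\Gamma(\alpha_2)}{\Gamma(\alpha_1+\alpha_2)}\le 2\sqrt{2\pi}\,e^{1/3}\mu^{\alpha_1}(1-\mu)^{\alpha_2}.
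\]
The numerical factor is less than $8$, and $s(1-s)\le1/4$. So the density of $S$ at $s$ is at least $\frac12e^{-ND(\mu\|s)/2}$. Since $D(\mu\|s)$ decreases on $(0,\mu]$,
\begin{equation}\label{eq:window}
\PP\Big(\tau\le S\le\tau+\frac1N\Big)\ge\frac{e^{-ND(\mu\|\tau)/2}}{2N}\ge\frac{N^3}{2K}.
\end{equation}

Condition on $\bx_1,\dots,\bx_{j-1}$ and on a value $S=s$ in this interval. The components of $\bx_j$ in the row space and the kernel of $A$ are independent and uniform on spheres of radii $\sqrt s$ and $\sqrt{1-s}$. A uniform unit vector $\mathbf o\in\R^d$ satisfies $\E e^{\langle\bv,\mathbf o\rangle}\le e^{\|\bv\|^2/(2d)}$. Because $\tau\le s\le\mu$,
\[
\frac sM\le\frac{1-s}{N-M}\le\frac{1-\tau}{N-M}.
\]
For each $i<j$, the Chernoff bound therefore shows that $\langle\bx_j,\bx_i\rangle>t$ has conditional probability at most
\[
\exp\Big(-\frac{t^2(N-M)}{2(1-\tau)}\Big)=\frac1{2K}.
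\]
So $\bx_j$ is kept with conditional probability at least $1/2$.

Together with (\ref{eq:window}), this shows that, whatever the earlier points are, $\bx_j$ is kept and has $\|A\bx_j\|^2\le\tau+1/N$ with probability at least $N^3/(4K)$. Each label has at least $K/3$ indices. A given label thus has no such codeword with probability at most $e^{-N^3/12}$.

For $N\ge100$ we have $2|\mathcal A_0|e^{-N^3/12}<1$. So there is a codebook in which both labels have such a codeword for every $A\in\mathcal A_0$. For every $A\in\mathcal A$, each label then has a codeword $\bc$ with
\begin{equation}\label{eq:witness}
\|A\bc\|^2\le\big(\sqrt{\tau+1/N}+1/N\big)^2\le\tau+4/N .
\end{equation}

\emph{Step 2: the attack.} Run the classifier on the input $\mathbf 0$. Choose $A\in\mathcal A$ whose row space contains the $M$ measurement vectors used in this run. By induction on the measurements, every $\by\in\ker A$ produces the same vectors and the same answers, all zero. So the output is constant on $\ker A$.

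Take a codeword $\bc$ that satisfies (\ref{eq:witness}) and whose label differs from this output. The perturbation $\bw=-A^TA\bc$ moves $\bc$ into $\ker A$ and causes an error. Hence $r^2\le\|\bw\|^2\le\tau+4/N$, which gives (\ref{eq:conv}).
\end{pf}

\subsection{The Limits of Adaptive Compression}
The preceding bounds match, which gives our main result.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:A}).\\
1) For all large $N$,
\[
\tfrac16\sqrt{N\ln K}\ \le\ M^*(K,N)-\tfrac N2\ \le\ \tfrac32\sqrt{N\ln K}.
\]
Both bounds remain true for codebooks with two labels, and then only the last measurement needs to be adaptive.\\
2) If (\ref{eq:B}) also holds, then
\[
\rad^2=(1+o(1))\min\{1,\ 2b(R)M/N\}.
\]
The upper bound holds already for two labels. For each $\epsilon>0$, a fraction $1-\epsilon$ of this value is attained for large $N$ with a number of adaptive measurements that depends only on $\epsilon$ and $R$.
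\end{theorem}

\begin{pf}
1) Take $k=\lceil\sqrt N\rceil$ and
\[
m=\Big\lceil\frac N2+\frac N{2k}+\sqrt{2N\ln K}\Big\rceil .
\]
For large $N$ we have $m<N$, and (\ref{eq:tau}) gives $\tau\ge(k+1)/(2k)$. Part 2) of Theorem~\ref{thm:up} then gives radius $r_0$ with
\[
m+k-1\le N/2+\sqrt{2N\ln K}+\tfrac32\sqrt N+1
\]
measurements. This proves the upper bound, since $\ln K\to\infty$. For two labels, use $m=\lceil N/2+\sqrt{2N\ln K}\rceil$ and part 1) of Theorem~\ref{thm:up}.

For the lower bound, put $u=\sqrt{(\ln K)/N}$, so that $u\to0$ and $Nu\to\infty$. Take $M=\lfloor N/2+Nu/6\rfloor$, $\mu=M/N$ and $\tau=\mu-0.89u$. Both $\mu$ and $\tau$ tend to $1/2$, so
\begin{align*}
\tfrac N2D(\mu\|\tau)&=(1+o(1))N(\mu-\tau)^2\\
&=(0.7921+o(1))\ln K .
\end{align*}
Since $N^4\le K^{0.2}$, Theorem~\ref{thm:conv} applies for large $N$, with $t=(\sqrt2+o(1))u$. For large $N$, the numerator in (\ref{eq:conv}) is at most $1-1.44u$ and the denominator is at least $1-1.42u$. Hence $r<r_0$, and $M^*>M$.

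2) First let $R=0$. Fix $k$ and take $m=M-k+1$. By (\ref{eq:tau}) and Theorem~\ref{thm:up},
\[
\rad^2\ge\Big(\frac k{k+1}-o(1)\Big)\min\{1,2M/N\}.
\]
Here $k$ is arbitrary. The upper bound is trivial when $M\ge N/2$. When $M<N/2$, apply Theorem~\ref{thm:conv} with $\tau=(M-1)/N$. This is allowed for large $N$, because $t\to0$ and
\[
\tfrac N2D(\mu\|\tau)\le\tfrac M2\ln\tfrac M{M-1}\le1 .
\]
Since $M\to\infty$, it gives $\rad^2\le(2+o(1))M/N$.

Now let $R>0$. Then $M=o(N)$. Fix $k$ and apply Theorem~\ref{thm:list} with $m=M-2k+2$. We have $\sigma^2=(1+o(1))N$ and $\kappa\to\infty$, so
\[
\liminf\frac NM\rad^2\ge\frac{2k^2}{(k+1)^{2+1/k}}\,b\Big(\frac{(k+1)R}k\Big).
\]
The right side tends to $2b(R)$ as $k\to\infty$.

For the upper bound, fix $\beta\in(b(R),1)$ and take $\tau=\beta\mu$. Since $\mu\to0$,
\[
\tfrac N2D(\mu\|\tau)=(J(\beta)+o(1))M .
\]
As $J(\beta)<R$ and $\ln N=o(M)$, this is less than $\ln K-4\ln N$ for large $N$. Also $t\to0$. Theorem~\ref{thm:conv} gives $\rad^2\le(2\beta+o(1))M/N$. Let $\beta$ decrease to $b(R)$.

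In both cases, a value of $k$ depending only on $\epsilon$ and $R$ gives the last assertion.
\end{pf}

\section{Numerical Results}
We illustrate the formulas; no experiments on trained classifiers are reported. Take $N=10^6$, two labels and at most $e^{50}$ codewords. By (\ref{eq:tau}) and Theorem~\ref{thm:up}, $510{,}000$ fixed measurements and one adaptive measurement retain the entire radius $r_0$ on every such codebook. By Theorem~\ref{thm:fix}, the same total number of fixed measurements retains less than $0.72\,r_0$ on one of them.

Table~\ref{tab} evaluates Theorems~\ref{thm:fix} and~\ref{thm:main} for $M=o(N)$. The gain in tolerated attack energy is $3$~dB at rate zero, and it grows without bound with the rate.

\begin{table}[h]
\caption{Limit of $\rho\sqrt{N/M}$ under (\ref{eq:A}) and (\ref{eq:B}), with $M=o(N)$}
\label{tab}
\centering
\begin{tabular}{c|c|c|c}
$R$ & fixed, $\sqrt{b(2R)}$ & adaptive, $\sqrt{2b(R)}$ & gain (dB)\\ \hline
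$0$ & $1.00$ & $1.41$ & $3.0$\\
$0.1$ & $0.59$ & $0.99$ & $4.5$\\
$0.5$ & $0.23$ & $0.56$ & $7.8$\\
$1$ & $0.08$ & $0.32$ & $11.9$
\end{tabular}
\end{table}

These are worst-case values, and a particular codebook may allow a larger radius. We have not determined the constant in front of $\sqrt{N\ln K}$ in $M^*$. Theorems~\ref{thm:up}--\ref{thm:conv} also give bounds when $\ln K$ is proportional to $N$ or $M=O(\ln N)$, but we do not claim that they are sharp there.

\end{document}
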